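# A random walk on rough image patches: the threshold for concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Meyer observed that the commute-time embedding of a graph of patches lumps rough patches together and leaves smooth patches spread along curves and surfaces. Their analysis used graph models that are not constructed from a signal. We prove the phenomenon for the nearest-neighbor graph of the delay patches of a signal made of two fractional Brownian textures, on a domain of any dimension $q$, and we locate its threshold. Let $D$ be the effective patch size and $H$ the Hurst exponent of a texture, with $HD>q$. The texture is concentrated, by a power of the number of patches, if $HD<\min(2q,q+2)$. It is not concentrated if $HD>\min(2q,q+2)$. When the rough texture is below the threshold and the smooth one has $HD>q+2$, we also identify the limit of the embedding. It is given by the Neumann eigenfunctions of the image domain with the rough region shrunk to a point.

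## 1. Introduction

**Problem statement and motivation.** Many algorithms cut a signal into patches, join similar patches by edges, and use the eigenvectors of the random walk on this graph as coordinates. Taylor and Meyer [18] found that these coordinates send the irregular parts of the signal to a small cluster, while the regular parts unfold into a curve or a surface. To explain this, they modeled regular patches by a thick path and irregular patches by an Erdős–Rényi graph, and compared the commute times of the two models.

The link between signals and these models was left to experiments, and three questions remained. Does the graph built from an actual signal behave in this way? How rough must a texture be to be concentrated? What does the embedding converge to? The edges of a true patch-graph are strongly dependent, and the patches of a rough signal lie on no smooth manifold. Neither random graph theory nor the usual theory of graph Laplacians applies directly.

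**Outline of our approach and results.** We answer the three questions for a version of the local regularity model of [18], for time series, images and volumes at once. The product of the Hurst exponent and the effective patch size has a critical value: $2$ for time series, $4$ for images, and $q+2$ in dimension $q\ge 2$.

Below this value, accidental resemblances between distant patches create shortcuts at many scales. Their ends form sparse fractal sets, yet a martingale argument shows that they improve the Poincaré inequality by a power of the number of patches. Above it, the shortcuts are too weak to concentrate the patches. For $q\ge2$ the graph then homogenizes to the Laplacian of the image domain.

**Organization.** Section 2 defines the signals and their patch-graphs, and section 3 explains the threshold informally. Section 4 describes the embedding. The results are in section 5. Section 6 discusses their scope and earlier work. The proofs are in the appendices.

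## 2. Preliminaries and notation

Fix $q\ge1$. Let $n$ be a power of two, $N=n^q$, and $\Omega=[1,2]^q$. The *pixels* are the points $t\in\mathbb Z^q\cap[n,2n)^q$. We identify $t$ with the cube $(t+[0,1)^q)/n$, so that functions of pixels are step functions on $\Omega$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ do not depend on $n$, which is always large.

A fractional Brownian field of exponent $H\in(0,1)$ is a centered Gaussian field on $\mathbb R^q$ with $B(0)=0$ and $\mathbb E(B(t)-B(s))^2=\|t-s\|^{2H}$.

**Definition 2.1.** Let $B_S,B_F$ be independent fractional Brownian fields of exponents $H_S>H_F$. Let $\chi_S,\chi_F$ be Lipschitz functions on $\mathbb R^q$ with no common zero. The *signal* is
$$x(t)=\chi_S(t/n)B_S(t)+\chi_F(t/n)B_F(t).$$
The *rough region* is $F=\Omega\cap\{\chi_S=0\}$, and the *smooth region* is $S=\Omega\setminus F$. A compact set $U\subset\Omega$ is *pure of exponent $H_S$* if $U\subset S$. It is *pure of exponent $H_F$* if $\chi_S$ vanishes on a neighborhood of $U$.

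Both textures have increments of unit size between adjacent pixels. Where both are present, $B_S$ dominates at larger lags.

**Definition 2.2.** Fix distinct $v_1,\dots,v_d\in\mathbb Z^q$ and an integer delay $\tau$. The *patch* at pixel $t$ is
$$\mathbf x_t=\big(x(t+\tau v_1),\dots,x(t+\tau v_d)\big)\in\mathbb R^d .$$
The points $t+\tau v_i$ are its *sites*.

**Definition 2.3.** The *patch-graph* has the pixels as vertices. We join $t$ and $s$ by an edge of weight one, and write $t\sim s$, if one of $\mathbf x_t,\mathbf x_s$ is among the $\nu$ Euclidean nearest neighbors of the other.

Ties have probability zero. Stone's cone argument [16] gives $\nu\le\deg(t)\le C\nu$, with $C$ depending only on $d$.

**Standing assumptions.** We take $\nu=\ell^q$ with $\ell$ a power of two. For some $a\in(0,1]$,
$$\tau=n^{a+o(1)},\qquad \ell\tau=o(n),\qquad (\log n)^{1+d/2}\ll\nu=n^{o(1)} .$$
The *effective patch size* is
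$$D=1+a(d-1),$$
and we assume $H_FD>q$.

Unit weights are the saturated weights recommended in [18]. Our construction departs from [18] in two other ways: patches are not normalized, and their samples are separated by a delay, as in a time-delay embedding.

## 3. Warm up: a first look at the shortcuts

The reasoning in this section is heuristic. As $t$ moves a distance $R$, the overall level of $\mathbf x_t$ changes by about $R^H$. Each of its other $d-1$ degrees of freedom changes by about $\min(R,\tau)^H$. The patch therefore explores a volume
$$V(R)=V_H(R)=R^H\min(R,\tau)^{H(d-1)},\qquad V(n)=n^{HD+o(1)} .$$
Two patches at distance $R$ resemble each other by accident with probability about $1/V(R)$. The assumption $HD>q$ says that a typical patch has no such distant twin.

The whole texture contains about $n^{2q-HD}$ shortcuts of macroscopic length. To matter, they must exist, and they must outweigh the conductance $n^{q-2}$ of the pixel grid. This suggests comparing $HD$ with
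$$s_q=\min(2q,\,q+2).$$
Counting is not enough to prove this. The shortcuts come in tight clusters, and the walk has to find their ends.

## 4. Parametrizing the patch-graph

The patch-graph is connected with probability tending to one (Lemma A.3). Let $1=\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of its random walk. Let $\psi_k$ be the eigenvectors, orthonormal for the stationary distribution. The embedding of [18] is
$$\Phi(t)=\Big(\psi_k(t)\big/\sqrt{1-\lambda_k}\Big)_{2\le k\le d'+1}.$$
Let $\kappa'(U)$ be the average of $\|\Phi(t)-\Phi(s)\|^2$ over $t,s\in U$. For $d'=N-1$ this is the average commute time $\kappa(U)$.

We use the normalized energy and eigenvalues
$$\mathcal E(f)=\frac{(n/\ell)^2}{N\nu}\sum_{\text{edges }\{t,s\}}\big(f(t)-f(s)\big)^2,\qquad \Lambda_k^{(n)}=(n/\ell)^2(1-\lambda_k).$$
The $\Lambda^{(n)}_k$ are the min–max values of $\mathcal E(f)/\int_\Omega(\deg/\nu)f^2$. Since $N\nu\le\sum_t\deg(t)\le2N\nu$,
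$$\Lambda_k^{(n)}\le\mathcal E(\psi_k)\le2\Lambda_k^{(n)},\qquad \kappa'(U)=2\Big(\frac N\nu\Big)^{2/q}\sum_{k=2}^{d'+1}\frac{\operatorname{Var}_U\psi_k}{\Lambda_k^{(n)}}. \tag{4.1}$$
Here $\operatorname{Var}_U$ is the variance for the uniform measure on $U$.

## 5. The analysis of the embedding

### 5.1. Our approach

By (4.1), a region is concentrated if every function of moderate energy is almost constant on it. We therefore study the Poincaré inequality of each texture inside the full graph, including all edges between the two textures.

### 5.2. The main result

**Theorem 5.1.** Let $U$ be a pure cube of exponent $H$.

(i) If $HD<s_q$, there is $c>0$ such that, with probability tending to one,
$$\operatorname{Var}_Uf\le N^{-c}\,\mathcal E(f)\quad\text{for all }f. \tag{5.1}$$
In particular, $\kappa'(U)\le4d'N^{-c}(N/\nu)^{2/q}$ for all $d'$.

(ii) If $HD>s_q$, then for every $\varepsilon>0$ there are $d_0,c,C$ such that, for large $n$ and with probability at least $1-\varepsilon$,
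$$c\,(N/\nu)^{2/q}\le\kappa'(U)\le Cd'\,(N/\nu)^{2/q}\quad\text{for all }d'\ge d_0 .$$

*Proof.* See appendix B. ∎

The comparison that [18] makes between two graph models thus holds inside a single patch-graph.

**Corollary 5.2.** Assume $H_FD<s_q<H_SD$, and let $U_F,U_S$ be pure cubes of exponents $H_F,H_S$. Let $d'\to\infty$ with $d'=N^{o(1)}$, for instance $d'=\lceil\ln N\rceil$. Then, with probability tending to one,
$$\kappa'(U_F)/\kappa'(U_S)\le N^{-c}.$$
For $q=1$ the same holds for the exact commute times $\kappa$.

*Proof.* The first claim is immediate from Theorem 5.1. Let $q=1$. The graph contains the path (Lemma A.3) and has degrees at most $C\nu$, so $1-\lambda_k\ge c(k-1)^2/(\nu N^2)$. Since $\operatorname{Var}_U\psi_k\le C$, the terms $k>d'+1$ contribute at most $C\nu N^2/d'$ to $\kappa(U_F)$. Taking for $d'$ a small power of $N$ in (i) gives $\kappa(U_F)\le N^{2-c}$. Part (ii) bounds $\kappa(U_S)$ from below. ∎

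### 5.3. The limit of the spectral decomposition

The limit involves constants defined by a continuous nearest-neighbor graph. Let $Z:\mathbb R^q\to\mathbb R^d$ have independent fractional Brownian coordinates of exponent $H$. Put
$$\varrho(z,z')=\operatorname{Leb}\{y:\|Z(y)-Z(z)\|\le\|Z(z')-Z(z)\|\},$$
$$J_H(z,z')=\mathbf 1\{\min(\varrho(z,z'),\varrho(z',z))\le1\}.$$
Define
$$m_H=\mathbb E\int J_H(0,z)\,dz,\qquad \sigma^2=\inf_\zeta\ \tfrac12\,\mathbb E\int J_{H_S}(0,z)\big(z_1+\zeta(z)-\zeta(0)\big)^2dz. \tag{5.2}$$
The infimum is over *bounded stationary fields*: $\zeta(z)$ is a fixed bounded measurable function of $Z(z+\cdot)-Z(z)$. Let $m=m_{H_S}$ on $S$ and $m=m_{H_F}$ on $F$.

**Theorem 5.3.** Assume $H_SD>q+2$. Assume also that either $F$ is empty, or $H_FD<s_q$ and $F$ is the closure of a connected Lipschitz domain and lies in the interior of $\Omega$. Then $0<\sigma<\infty$. Let $(\Lambda_k,u_k)$ be the eigenpairs of the Rayleigh quotient
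$$\frac{\sigma^2\int_\Omega\|\nabla u\|^2}{\int_\Omega mu^2}\qquad\text{on}\qquad\mathcal H=\{u\in H^1(\Omega):u\text{ is constant on }F\},$$
normalized by $\int mu_k^2=\int m$. Then $\Lambda_k^{(n)}\to\Lambda_k$ in probability for every $k$. If $d'$ is fixed and $\Lambda_{d'+1}<\Lambda_{d'+2}$, there are random orthogonal matrices $O_n$ such that
$$(\nu/N)^{1/q}\,O_n\Phi\longrightarrow\big(u_k/\sqrt{\Lambda_k}\big)_{2\le k\le d'+1}\quad\text{in }L^2(\Omega),\text{ in probability}.$$

*Proof.* See appendix C. ∎

In the limit, the rough region is sent to one point. The smooth region is parametrized by smooth functions of the pixel position, although pixel positions were never used to choose the edges.

## 6. Discussion

### 6.1. Parameter selection

Corollary 5.2 separates the two textures when
$$\max(q/H_F,\ s_q/H_S)<D<s_q/H_F .$$
Take the exponents $H_S=0.9$ and $H_F=0.3$ used in [18]. The range is $10/3<D<20/3$ for time series and $20/3<D<40/3$ for images. The latter includes $3\times3$ patches with $a>17/24$. The exponent conditions of Theorem 5.3 hold throughout both ranges. Enlarging the patch beyond $D=s_q/H_F$ destroys the effect, by Theorem 5.1(ii).

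### 6.2. Related work

Theorem 5.1(ii) agrees with the slow model of [18], whose commute times are of order $(N/\nu)^2$. The fast model of [18] mixes too quickly. Indeed, for a single texture, all adjacent patches are within $n^{o(1)}$ of each other (section A.3). Testing with the first coordinate of the patch gives $1-\lambda_2\le n^{-2H+o(1)}$, so the graph is not an expander.

Spectral convergence of neighborhood graphs is known for independent samples from domains and smooth manifolds [5, 11]. Bungert and Slepčev [3] treat intersecting smooth manifolds and show that intersections of codimension at least two are invisible in the limit. The condition $HD>q+2$ is a fractal counterpart of this fact. For $q\ge3$ it is weaker than the injectivity condition $HD>2q$ suggested by delay embedding theory [15] and by the theory of multiple points [14, 17]. Exact commute times degenerate on geometric graphs of dimension three or more [12], which is one reason to work with $\kappa'$.

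For $q=1$, the closest results concern the trace of a random walk or Brownian motion [4, 7, 8]. Bäumler and Hutchcroft [1] study distances and resistances in self-similar random quotients of the line, which include Brownian traces in dimensions two and three. That loops at all scales shorten a curve by a power is familiar from this literature. For $q\ge2$ there is no curve to shorten, and Lemma B.2 takes the place of that argument. The number $\min(2q,q+2)$ also appears in long-range percolation [2, 6], where edges are independent.

The second moment computation in section B.2 follows the classical treatment of self-intersections [14]. Appendix C combines the cell problems of stochastic homogenization [9] with the idea, found in [10], that a Sobolev function is nearly affine at most scales.

### 6.3. Open questions

Our results do not cover the critical case $HD=s_q$, the very rough case $HD\le q$, or contiguous and normalized patches. For $q=1$ and $2<H_SD\le3$, we obtain the order of $\kappa'$ but not the limit of $\Phi$. We do not know the best exponent in (5.1).

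## Appendix A. The connectedness and local structure of the patch-graph

### A.1. Gaussian estimates

The function $\log V$ is concave in $\log R$, with $V(1)=1$ and $V(\ell)=\ell^{Hd}$. Comparing slopes of chords gives two bounds. For $\gamma<HD$,
$$V(R)/V(\rho)\ge(R/\rho)^\gamma\qquad(\rho\in\{1,\ell\},\ \rho\le R\le n). \tag{A.1}$$
For $\gamma>HD$ and all sufficiently small $\eta>0$,
$$V(R)/V(\rho)\le(R/\rho)^\gamma\qquad(1\le\rho\le R,\ n^{1-3\eta}\le R\le n). \tag{A.2}$$

Pitt [13] proved that $\operatorname{Var}(B(y)\mid B(y'):\|y'-y\|\ge\rho)\ge c\rho^{2H}$ for $0<\rho\le\|y\|$. Further conditioning only lowers a variance. Hence, for every site $y$ and $\rho\le n$,
$$\operatorname{Var}\big(x(y)\mid x(y'):\|y'-y\|\ge\rho\big)\ge c\sum_{j\in\{S,F\}}\chi_j(y/n)^2\rho^{2H_j}. \tag{A.3}$$
Since the $\chi_j$ are Lipschitz,
$$x(y)-x(y')=\sum_j\chi_j(y/n)\big(B_j(y)-B_j(y')\big)+\text{error}. \tag{A.4}$$
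The error has standard deviation at most $C|y-y'|n^{H-1}$. Here $H=H_S$ in general, and $H=H_F$ near a pure set of exponent $H_F$.

Finally, consider two increments of a fractional Brownian field with lags $r\ge r'$. By the covariance formula, their correlation is bounded in absolute value by
$$C(r'/r)^{\min(H,1-H)},\quad\text{and by}\quad C(r/\Delta)^{2-2H}\ \text{ if they are at distance }\Delta\ge r. \tag{A.5}$$

**Lemma A.1.** Let $t$ lie in a pure set of exponent $H$, or let $t$ be any pixel and $H=H_F$.

(a) For every pixel $s\ne t$, the density of $\mathbf x_t-\mathbf x_s$ is at most $C/V(|t-s|)$.

(b) Let $1\le\rho\le n$. Given any family of values of $x$ at distance at least $\rho/2$ from the sites of $\mathbf x_t$, the conditional density of $\mathbf x_t$ is at most $C/V(\rho)$.

*Proof.* For (b), reveal the coordinates one at a time. By (A.3), the first has conditional variance at least $c\rho^{2H}$, and each later one at least $c\min(\rho,\tau)^{2H}$.

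For (a), order the $v_i$ so that $v_i\cdot(t-s)$ is nondecreasing. For $j\le i$, the vector $(t+\tau v_i)-(s+\tau v_j)$ has inner product at least $\|t-s\|^2$ with $t-s$, so its length is at least $|t-s|$. Now argue as in (b). ∎

Let $w=\max_{i,j}|v_i-v_j|$. A *comb* is a translate of $\{0,\dots,\lfloor\tau/2\rfloor\}^q+(2w+1)\tau\mathbb Z^q$. A bounded number of combs cover $\mathbb Z^q$. Two points $t,s$ of a comb satisfy $|t-s|\le\tau/2$ or $|t-s|\ge2w\tau$. In both cases, the sites of $\mathbf x_s$ are at distance at least $|t-s|/2$ from those of $\mathbf x_t$. Thus Lemma A.1(b) allows conditioning on any patches of the same comb at distance at least $\rho$ from $t$.

### A.2. Connectedness

The next lemma is a form of Kac's moment argument.

**Lemma A.2.** Let $t_0$ be a pixel, $T$ a set of other pixels, and $\mathcal B$ a ball whose center is a function of $\mathbf x_{t_0}$. Suppose that
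$$\mathbb P(\mathbf x_s\in\mathcal B\mid\mathbf x_{s'},\,s'\in T')\le g(\operatorname{dist}(s,T'))$$
whenever $t_0\in T'\subset T\cup\{t_0\}$ and $s\in T\setminus T'$. If $G\ge1$ and $\sum_{0<|u|\le n}g(|u|)\le G$, then $Y=\#\{s\in T:\mathbf x_s\in\mathcal B\}$ satisfies $\mathbb P(Y\ge y)\le2e^{-y/(3G)}$.

*Proof.* Sum over distinct $s_1,\dots,s_k$, starting with $s_k$. The sum over $s_i$ contributes a factor at most $iG$. So $\mathbb E\binom Yk\le G^k$, and $\mathbb E(1+1/(2G))^Y\le2$. Apply Markov's inequality. ∎

**Lemma A.3.** Let $\mathcal G$ be the event that distinct pixels are adjacent whenever $|t-s|=1$ or $\|\mathbf x_t-\mathbf x_s\|\le1$. Then $\mathbb P(\mathcal G)\to1$.

*Proof.* Let $r=C\sqrt{\log n}$. With probability tending to one, $\|\mathbf x_t-\mathbf x_s\|\le r$ whenever $|t-s|=1$. If two patches within distance $r$ are not adjacent, some ball of radius $r$ contains $\nu$ patches. Then $c\nu$ patches of one comb lie within $2r$ of one of them.

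Apply Lemma A.2 with $g=Cr^d/V_{H_F}$. Since $H_FD>q$, (A.1) allows $G=Cr^d$. The probability is at most $CN\exp(-c\nu/r^d)$, which tends to zero. ∎

### A.3. The graph at scale $\ell$

A *cell* is a dyadic cube $Q$ of pixels of side $\ell$. Let $t_Q$ be its lowest corner and $Q^*$ the union of $Q$ and the cells touching it. Define
$$\beta_Q^2=\sum_j\chi_j(t_Q/n)^2\ell^{2H_j},\qquad M_Q=\max_{t\ne s\in Q^*}\frac{\|\mathbf x_t-\mathbf x_s\|}{\beta_Q(|t-s|/\ell)^{H_F/2}} .$$
By (A.4) and $\ell\tau=o(n)$, we have $\mathbb E\|\mathbf x_t-\mathbf x_s\|^2\le C\beta_Q^2(|t-s|/\ell)^{2H_F}$ on $Q^*$. Gaussian chaining gives $\mathbb P(M_Q>y)\le Ce^{-cy^2}$. Since $Q^*$ has more than $\nu$ pixels, the $\nu$ nearest neighbors of a patch of $Q$ are within $2M_Q\beta_Q$ of it.

**Lemma A.4 (long edges).** Let $Q$ meet a fixed pure set of exponent $H$, and let $\gamma<HD$. If $|t_Q-t_{Q'}|=k\ell$ with $k\ge1$, then $Q$ and $Q'$ are joined by an edge with probability at most $Ck^{-\gamma}$.

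*Proof.* An edge forces $\|\mathbf x_{t_Q}-\mathbf x_{t_{Q'}}\|\le4(M_Q\beta_Q+M_{Q'}\beta_{Q'})$. Outside an event of probability $Ck^{-HD}$, both $M_Q$ and $M_{Q'}$ are at most $C\sqrt{\log 2k}$. Both $\beta_Q$ and $\beta_{Q'}$ are at most $C\ell^H$, except possibly when $H=H_F$ and $k\ge cn/\ell$. In that case we lose at most a factor $\ell=k^{o(1)}$. Lemma A.1(a) and (A.1), used with an exponent between $\gamma$ and $HD$, give the claim. ∎

On $\mathcal G$, let $\varepsilon_Q\in\{1/\ell,2/\ell,\dots,1\}$ be the largest number such that all distinct $t,s\in Q^*$ with $|t-s|\le\varepsilon_Q\ell$ are adjacent.

**Lemma A.5 (short edges).** For every $b>0$, $\ \mathbb E[\varepsilon_Q^{-b};\mathcal G]\le C_b$, uniformly over all cells.

*Proof.* It suffices to show $\mathbb P(\mathcal G,\varepsilon_Q<\varepsilon)\le C_b\varepsilon^b$ for all $b$ and all $\varepsilon\in\{1/\ell,\dots,1\}$. Put $\delta=\varepsilon^{H_F/4}$ and $\beta=\beta_Q$. We may assume $M_Q\le1/\delta$.

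If $\varepsilon_Q<\varepsilon$, two nonadjacent patches of $Q^*$ are within $\beta\delta$ of each other. Consequently $\nu$ patches other than $\mathbf x_{t_Q}$ lie in one of $C\delta^{-2d}$ balls of radius $2\beta\delta$, whose centers are deterministic translates of $\mathbf x_{t_Q}$. All these balls are within $C\ell^2$ of $\mathbf x_{t_Q}$.

Choose a large constant $A$. By Lemma A.1(a) and (A.1), the probability that any pixel with $|s-t_Q|>\ell^A$ contributes is at most $C\ell^{-b}\le C\varepsilon^b$.

The remaining pixels lie in one block of a comb. At their sites, (A.3) gives conditional standard deviations at least $c\beta\min_j(\rho/\ell)^{H_j}$. So Lemma A.2 applies with
$$g(\rho)=\min\{1,\ C\delta^d\max_j(\ell/\rho)^{dH_j}\}.$$
Since $dH_F>q$, we may take $G=C\nu\delta^q\ge1$. The resulting probability is at most $C\delta^{-2d}\exp(-c\delta^{-q})$. ∎

Fix $p\in(1,2)$ with $p>2q/(q+2)$, so that $W^{1,p}(\Omega)$ embeds compactly in $L^2(\Omega)$. Let $\hat f$ interpolate the cell averages of $f$ multilinearly between cell centers, with constant extension toward $\partial\Omega$.

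**Lemma A.6 (compactness).** There are tight random variables $C_n$ such that, on $\mathcal G$ and for all $f$,
$$\|\nabla\hat f\|_p+(n/\ell)\|f-\hat f\|_p\le C_n\mathcal E(f)^{1/2},\qquad\|f-\hat f\|_2\le n^{-1/2}\mathcal E(f)^{1/2}.$$

*Proof.* Divide $Q^*$ into dyadic boxes of side comparable to $\varepsilon_Q\ell$, small enough that touching boxes are completely joined. Chaining through these boxes gives
$$\operatorname{Var}_{Q^*}f\le C\varepsilon_Q^{-2q-2}\nu^{-2}\sum_{\text{edges in }Q^*}(f(t)-f(s))^2 .$$
So the average over $Q$ of $\varepsilon_Q^{2q+2}\operatorname{Var}_{Q^*}f$ is at most $C(\ell/n)^2\mathcal E(f)$. On $Q$, both $(\ell/n)^2\|\nabla\hat f\|^2$ and the mean square of $f-\hat f$ are at most $C\operatorname{Var}_{Q^*}f$. Hölder's inequality and Lemma A.5 give the first bound. The second follows from $\varepsilon_Q\ge1/\ell$. ∎

Let $J^n(z,z')=\mathbf 1\{\lfloor\ell z\rfloor\sim\lfloor\ell z'\rfloor\}$.

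**Lemma A.7 (local limit).** Let $z_n\in\mathbb Z^q$, and let $\ell z_n/n$ converge to an interior point of a pure set of exponent $H$. Then $J^n(z_n+\cdot,z_n+\cdot)\to J_H$ in law in $L^1_{\rm loc}$.

*Proof.* By (A.4), (A.5) and $\ell\ll\tau$, the fields $\ell^{-H}(\mathbf x_{\ell z_n+\lfloor\ell z\rfloor}-\mathbf x_{\ell z_n})$ converge in law, locally uniformly, to a nonzero multiple of $Z$. Couple them so that the convergence is almost sure.

For fixed $z$, ties $\|Z(y)-Z(z)\|=\|Z(y')-Z(z)\|$ have probability zero for almost all $(y,y')$. Hence the level sets of $\|Z(\cdot)-Z(z)\|$ are almost surely null, and $\varrho(z,z')\ne1$ for almost all $(z,z')$.

For such a pair, consider the rank of the patch at $z'$ among the neighbors of the patch at $z$, divided by $\nu$. If only competitors within $A$ cells are counted, it converges to the corresponding truncation of $\varrho(z,z')$. The expected number of more distant competitors within $r\ell^H$ is at most $C\nu r^dA^{q-\gamma}$, for some $\gamma>q$, by Lemma A.1(a) and (A.1). Letting $A\to\infty$, the normalized rank converges in probability to $\varrho(z,z')$. Dominated convergence completes the proof. ∎

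## Appendix B. Bounding the commute times

### B.1. Shortcuts at many scales improve the Poincaré inequality

On a cube of side $R$, let $\mathsf A_i$ denote averaging over the dyadic subcubes of side $2^{-i}R$. Norms are taken for the uniform probability measure on the cube. We need a dyadic form of Nečas' inequality.

**Lemma B.1.** For $1<p<\infty$, $\quad\|g-\mathsf A_0g\|_p\le CR\sum_{i\ge0}2^{-i}\|\mathsf A_i\nabla g\|_p$.

*Proof.* Take $R=1$. Let $\varphi\in L^{p'}$ have mean zero, and let $\Psi$ be the gradient of the Neumann solution of $-\Delta u=\varphi$. Reflection and the Calderón–Zygmund inequality give $\|\Psi\|_{W^{1,p'}}\le C\|\varphi\|_{p'}$. With $\mathsf A_{-1}=0$,
$$\int g\varphi=\int\nabla g\cdot\Psi=\sum_{i\ge0}\int\mathsf A_i\nabla g\cdot(\mathsf A_i\Psi-\mathsf A_{i-1}\Psi).$$
Since $\|\mathsf A_i\Psi-\mathsf A_{i-1}\Psi\|_{p'}\le C2^{-i}\|\varphi\|_{p'}$, duality gives the claim. ∎

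In sections B.1–B.3, lengths are measured in pixels. Let $\tilde f$ interpolate $f$ multilinearly between pixel centers. Put $e_t=\sum_{s\sim t}(f(s)-f(t))^2$, and let $e(Q)$ be the mean of $e_t$ over a cube $Q$. On $\mathcal G$, both $\|\nabla\tilde f\|^2$ and $(\tilde f-f(t))^2$ are at most $Ce_t$ on pixel $t$.

Fix $\theta\in(\max(0,q-2),q)$ and constants $j_0,C_0$. Put $\delta=(\theta-q+2)/2\in(0,1)$. Let $\mathbf e_i$ be the coordinate vectors.

**Definition.** Let $Q$ be a cube whose side $R$ is a power of two, and let $\rho=2^{-j_0}R$. We call $Q$ *wired* if, for each $i\le q$, there is a probability measure on pairs $t\sim s$ in $Q$ with $|s-t-2q\rho\mathbf e_i|\le\rho$, both of whose marginals $\mu$ satisfy
$$\sum_P\mu(P)^2\le C_02^{-j\theta}\qquad(1\le2^j\le R). \tag{B.1}$$
The sum is over the dyadic subcubes $P$ of side $2^{-j}R$.

**Lemma B.2.** Assume $\mathcal G$, and let $Q_0$ have side $R_0$. Suppose that every pixel of $Q_0$ lies in at least $K/2$ wired cubes among the dyadic subcubes of generations $0,\dots,K-1$. Then, for every $f$, the mean $\xi_0$ of $\nabla\tilde f$ over $Q_0$ satisfies
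$$\|\xi_0\|^2\le C\big(e^{-cK}+(2^{-K}R_0)^{-2\delta}\big)\,e(Q_0).$$

*Proof. Step 1: in a wired cube, a nonzero mean gradient forces oscillation.* Let $Q$ be wired, of side $R$. Let $\xi$ be the mean of $\nabla\tilde f$ on $Q$, and put $g(y)=\tilde f(y)-\xi\cdot y$. Spread each marginal $\mu$ uniformly over its pixels. Telescoping over generations, Cauchy–Schwarz with (B.1), and Lemma B.1 give
$$\Big|\int g\,d\mu-\mathsf A_0g\Big|\le C\sum_j2^{j(q-\theta)/2}\|g-\mathsf A_jg\|_2\le CR\sum_{i,j}2^{-j\delta-i}\|\mathsf A_{i+j}\nabla g\|_2\le CR\sum_j2^{-j\delta}\|\mathsf A_j\nabla g\|_2 .$$
The two marginals $\mu_1,\mu_2$ are coupled along edges. Using (B.1) with $2^j=R$,
$$\Big|\int\tilde f\,d(\mu_2-\mu_1)\Big|\le C\sum_t(\mu_1+\mu_2)(t)\sqrt{e_t}\le CR^{1-\delta}\sqrt{e(Q)} .$$
Choose the direction $i$ with $|\xi_i|=|\xi|$. Then $|\int\xi\cdot y\,d(\mu_2-\mu_1)|\ge q\rho|\xi|$. We combine the three bounds, square, and use the orthogonality of martingale differences:
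$$\|\xi\|^2\le C_1\sum_{j\ge0}2^{-j\delta}\|(\mathsf A_{j+1}-\mathsf A_j)\nabla\tilde f\|_2^2+C_1R^{-2\delta}e(Q). \tag{B.2}$$

*Step 2: the gains multiply.* On $Q_0$, let $\xi_k=\mathsf A_k\nabla\tilde f$, and let $\langle\cdot\rangle$ denote the mean. For $k<K$, let $\mathbf 1_k$ be the indicator of the wired cubes of generation $k$. For $k\ge K$, let $\mathbf 1_k=0$. Define weights by $W_0=1$ and $W_{k+1}=W_k(1-\varepsilon\mathbf 1_k)$. Since $W_{k+1}$ is constant on the cubes of generation $k$,
$$\langle W_K\|\nabla\tilde f\|^2\rangle-\|\xi_0\|^2=\sum_k\langle W_{k+1}\|\xi_{k+1}-\xi_k\|^2\rangle-\varepsilon\sum_k\langle W_k\mathbf 1_k\|\xi_k\|^2\rangle .$$
Insert (B.2) in the last sum and use $W_k\le(1-\varepsilon)^{-j-1}W_{k+j+1}$. Choose $\varepsilon$ so small that $\varepsilon C_1\sum_j2^{-j\delta}(1-\varepsilon)^{-j-1}\le1$. The martingale differences are then absorbed by the first sum, and
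$$\|\xi_0\|^2\le\langle W_K\|\nabla\tilde f\|^2\rangle+C(2^{-K}R_0)^{-2\delta}e(Q_0).$$
By hypothesis, $W_K\le(1-\varepsilon)^{K/2}$ everywhere. ∎

### B.2. A rough texture is wired

Let $U$ be a pure cube with $HD<s_q$, whose side in pixels is a power of two. Choose
$$\gamma\in(HD,s_q),\qquad\theta\in(\max(0,q-2),\,2q-\gamma).$$
This is where the threshold enters. Note that $\gamma>q$, so $\theta<q$. Take $\eta$ as in (A.2), with $1-3\eta>a$ if $a<1$. Let $K=\lfloor\eta\log_2n\rfloor$, and divide $U$ into cubes $Q_0$ of side $R_0=2^{-K}n$.

**Lemma B.3.** For suitable $j_0$ and $C_0$, with probability tending to one, every $Q_0$ satisfies the hypothesis of Lemma B.2.

*Proof.* Fix a pixel, and let $Q_0\supset Q_1\supset\cdots$ be the dyadic cubes containing it. We show that, on $\mathcal G$, it fails the condition with probability $O(n^{-2q})$.

*Trials.* For $k<K$, put $\rho_k=2^{-j_0-k}R_0\ge n^{1-3\eta}$. In a child of $Q_k$ other than $Q_{k+1}$, place $N_0$ *trials* for each direction $i$. A trial is a pair of cubes $I$ and $I'=I+2q\rho_k\mathbf e_i$ of side $\rho_k$. We keep all these cubes at distance at least $\rho_k$ from one another and from the complement of the child. This is possible if $j_0=j_0(N_0)$ is large. We choose $N_0$ last, and the constants below do not depend on it.

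A single comb contains a fixed fraction of every trial cube. If $a=1$, this is because $R_0\ll\tau$. If $a<1$, it is because $\tau\ll\rho_k$. Discard all pixels outside this comb. Reveal the patches one trial at a time, generation by generation.

For a trial of side $\rho$, put $\rho_*=\min(\rho,\tau)$ and
$$\mathsf Ly=\big(\rho^{-H}y_1,\ \rho_*^{-H}(y_2-y_1),\dots,\rho_*^{-H}(y_d-y_1)\big).$$
Then $\det\mathsf L=1/V(\rho)$ and $\|\mathsf L\|\le C$. For $(t,s)\in I\times I'$, write
$$Y_{ts}=\mathsf L(\mathbf x_t-\mathbf x_s)=\bar Y_{ts}+Y^\circ_{ts},$$
where $\bar Y_{ts}$ is the conditional mean given the earlier trials.

Each coordinate of $Y_{ts}$ is a sum of at most two normalized increments of $x$, with lags comparable to $\rho$ or $\rho_*$. So the covariances of $Y_{ts}$ and $Y^\circ_{ts}$ are bounded. By Lemma A.1(b), the density of $Y^\circ_{ts}$ is also bounded. The eigenvalues of its covariance therefore lie in $[c,C]$.

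*Most trials have a small drift.* The *drift* of a trial is the average of $\|\bar Y_{ts}\|^2$ over its pairs. By (A.4) and (A.5), coordinates of $Y$ from generations $k$ and $k'$ have covariance at most $C2^{-c|k-k'|}$ in absolute value. Indeed, lags $\rho_k$ and $\rho_{k'}$ give this bound directly. For $k\ne k'$, all other terms, including those with lag of order $\tau$ when $a<1$, are $O(n^{-c})$. The same bound holds for $Y^\circ$, since its values in different trials are independent.

Consider $N_0^{-1}\sum_{\rm trials}\operatorname{avg}\|Y_{ts}\|^2$, and the same expression for $Y^\circ$. Each is the squared norm of a centered Gaussian vector whose covariance has trace at most $CK$. By Schur's test, this covariance has operator norm at most $C$. Gaussian concentration gives a constant $A$ such that, outside probability $n^{-2q}$, the sum of all drifts is at most $AN_0K$.

Call a trial *calm* if its drift is at most $8A$. On the event just described, at least $3K/4$ generations have $N_0/2$ or more calm trials in every direction.

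*A calm trial succeeds with probability bounded below.* Condition on the earlier trials, which determine whether the present one is calm. Let
$$\mathcal P=\{(t,s)\in I\times I':\|\mathbf x_t-\mathbf x_s\|\le1\},\qquad\omega=\rho^{2q}/V(\rho).$$
Half of the pairs have $\|\bar Y_{ts}\|^2\le16A$. For these, the density of $Y_{ts}$ is bounded below on the image of the unit ball under $\mathsf L$. Hence $\mathbb E\,\#\mathcal P\ge c\omega$.

For two pairs, put $h=\max(1,|t-t'|,|s-s'|)$. Apply Lemma A.1(b) to whichever of $t',s'$ has moved farther, and then to $t$. With (A.2), this gives
$$\mathbb P\big((t,s),(t',s')\in\mathcal P\big)\le\frac C{V(\rho)V(h)}\le\frac{C(\rho/h)^\gamma}{V(\rho)^2}.$$
Let
$$\mathcal I=\sum_{\mathcal P\times\mathcal P}\Big[\Big(\frac\rho{1\vee|t-t'|}\Big)^\theta+\Big(\frac\rho{1\vee|s-s'|}\Big)^\theta\Big]\ \ge\ (\#\mathcal P)^2 .$$
We use first $\gamma>q$ and then $\gamma+\theta<2q$:
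$$\mathbb E\,\mathcal I\le\frac{C\rho^{2q+\gamma+\theta}}{V(\rho)^2}\sum_{|u|\le\rho}(1\vee|u|)^{q-\gamma-\theta}\le C\omega^2 .$$
By the Paley–Zygmund and Markov inequalities, with probability at least some $p_0>0$ we have both $\#\mathcal P\ge c\omega$ and $\mathcal I\le C\omega^2$. Call this a *success*. The uniform measure on $\mathcal P$ then satisfies (B.1) with $C_0=C2^{j_0\theta}$. On $\mathcal G$, it is carried by edges.

*Conclusion.* Call a generation *unlucky* if some direction has at least $N_0/2$ calm trials and no success. Given the earlier generations, this has probability at most $p_1=q(1-p_0)^{N_0/2}$. The probability of $K/4$ or more unlucky generations is at most $2^Kp_1^{K/4}$, which is below $n^{-2q}$ for large $N_0$. Otherwise at least $K/2$ of the cubes $Q_k$ are wired. A union bound over pixels completes the proof. ∎

### B.3. Proof of Theorem 5.1(i)

Cover $U$ by a bounded number of cubes whose sides are powers of two, linked by overlaps of a fixed fraction of their volume. It suffices to treat one such cube, which we again call $U$.

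Apply Lemma B.1 to $\tilde f$ on $U$. At scales $R_0$ and above, Lemmas B.2 and B.3 give $\|\mathsf A_i\nabla\tilde f\|_2^2\le n^{-c}e(U)$. The finer scales contribute at most $CR_0\sqrt{e(U)}$ in total. Therefore
$$\operatorname{Var}_Uf\le n^{2-c}e(U)\le Cn^{-c}\nu\ell^2\,\mathcal E(f).$$
Since $\nu=n^{o(1)}$, this proves (5.1). The bound on $\kappa'$ follows from (4.1). ∎

### B.4. Proof of Theorem 5.1(ii)

Lemma A.6 and the Sobolev–Poincaré inequality give $\operatorname{Var}_Uf\le C(1+C_n^2)\mathcal E(f)$. With (4.1), this is the upper bound.

For the lower bound, we construct $f$ with $|f|\le1$, $\operatorname{Var}_Uf\ge c$ and $\mathcal E(f)\le C_\varepsilon$, outside probability $\varepsilon/2$. Fix $\gamma\in(s_q,HD)$.

If $q\ge2$, take a smooth bump supported in $U$. By Lemma A.4,
$$\mathbb E\,\mathcal E(f)\le C\sum_kk^{q+1-\gamma}<\infty.$$

If $q=1$, call an edge *long* if it has an end in $U$ and joins cells more than $M$ cells apart. Call a cell *covered* if it lies between the end cells of a long edge, these included. The expected number of covered cells is at most $C(n/\ell)\sum_{k>M}k^{1-\gamma}$. For large $M$, outside probability $\varepsilon/2$, at most one percent of the cells of $U$ are covered.

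Let $y(Q)$ be the fraction of the cells of $U$ that are uncovered and lie to the left of $Q$. Let $y_\infty$ be the total uncovered fraction, and put $f=\min(y,y_\infty-y)$. This function is within $0.02$ of a tent function of height $1/2$, and it vanishes outside $U$. It takes equal values at the ends of each long edge. Hence $\mathcal E(f)\le CM^2$.

Now expand $f=\sum c_k\psi_k$, where $\sum c_k^2\le1$. The terms with $\Lambda_k^{(n)}>\Lambda$ have total squared norm at most $C_\varepsilon/\Lambda$. For a large constant $\Lambda$, Cauchy–Schwarz therefore gives
$$\sum_{\Lambda_k^{(n)}\le\Lambda}\operatorname{Var}_U\psi_k\ge c.$$
On the event $\{C_n\le C\}$, Lemma A.6 places these $\psi_k$ within $o(1)$ of a fixed compact subset of $L^2(\Omega)$. They are uniformly separated, so there are at most $d_0$ of them. Formula (4.1) gives the lower bound. ∎

## Appendix C. The limit of the embedding

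We prove Theorem 5.3 by showing that $\mathcal E$ converges variationally to $\sigma^2\int\|\nabla u\|^2$ on $\mathcal H$. Lengths are now measured in cells. With $f^\sharp(z)=(n/\ell)f(\ell z/n)$,
$$\mathcal E(f)=\tfrac12(\ell/n)^q\iint J^n(z,z')\big(f^\sharp(z)-f^\sharp(z')\big)^2dz\,dz' .$$
This formula extends $\mathcal E$ to $L^2(\Omega)$, and averaging over pixels does not increase it.

Since $H_SD>q+2$, Lemma A.4 gives, uniformly over compact subsets of $S$,
$$\mathbb E\int_{|z-z'|>M}J^n(z,z')|z-z'|^2dz'\le CM^{-c}. \tag{C.1}$$
By Lemma A.7, the same bound holds for $J_{H_S}$. In particular $\sigma<\infty$. For any kernel $J$, put $h(z)=\int J(z,z')|z-z'|^2dz'$. The range $|z-z'|\le M$ contributes at most $CM^{q+2}$ to $h$.

### C.1. The cell problem

A *tile* is a cube $T$ of side $K$, a power of two. Let $b(z)=\operatorname{dist}(z,\partial T)$, and define
$$\Sigma_K(\xi,J)=\inf_{|w|\le b}\frac1{2K^q}\iint_{T\times T}J(z,z')\big(\xi\cdot(z-z')+w(z)-w(z')\big)^2 .$$
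Let $\alpha$ be affine with gradient $\xi$. Any function $g$ can be clipped to lie between $\alpha-b$ and $\alpha+b$. Increments of the clipped function are at most $\max(|g(z)-g(z')|,C_\xi|z-z'|)$, with $C_\xi$ bounded for bounded $\xi$. Thus
$$K^q\Sigma_K(\xi,J)\le\frac12\iint_{T\times T}J\,(g(z)-g(z'))^2+C_\xi\int_{T\cap\{|g-\alpha|>b\}}h. \tag{C.2}$$
If admissible functions $w$ are placed on disjoint tiles, then for $z,z'$ in different tiles
$$|w(z)-w(z')|\le b(z)+b(z')\le|z-z'|. \tag{C.3}$$

**Lemma C.1.** For $A>0$, let $\Delta_K(J)=\sup_{\|\xi\|\le A}\big|\Sigma_K(\xi,J)-\sigma^2\|\xi\|^2\big|$. Then $\mathbb E\Delta_K(J_{H_S})\to0$ as $K\to\infty$.

*Proof.* By isotropy, replacing $z_1$ by $\xi\cdot z$ in (5.2) gives the infimum $\sigma^2\|\xi\|^2$.

Apply (C.2) to $g=\xi\cdot z+\zeta$, with $\zeta$ bounded, stationary and nearly optimal. Clipping occurs only in a boundary layer of bounded width. The increments of $Z$ are mixing by (A.5), so the ergodic theorem gives $\mathbb E(\Sigma_K-\sigma^2\|\xi\|^2)_+\to0$.

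Conversely, tile $\mathbb R^q$ with a uniformly random offset. On each tile, choose a near-minimizer $w$ from a fixed countable dense family. Averaging over the offset produces a bounded stationary field. By Jensen's inequality and (C.3),
$$\sigma^2\|\xi\|^2\le\mathbb E\Sigma_K+C_\xi\,\mathbb E\int J_{H_S}(0,z)|z|^2\min(1,|z|/K)\,dz .$$
The last term tends to zero. So $\Sigma_K\to\sigma^2\|\xi\|^2$ in $L^1$ for each $\xi$.

Finally, $\sqrt{\Sigma_K}$ is Lipschitz in $\xi$ with constant $C(K^{-q}\int_Th)^{1/2}$. This gives uniformity in $\xi$. ∎

For fixed $K$, the functional $\Delta_K$ is bounded and continuous on kernels $0\le J\le1$ in $L^1(T\times T)$. Let $\bar\Delta_{n,K}$ be the average of $\Delta_K(J^n)$ over the dyadic tiles meeting a compact set $S'\subset S$, which we take to be a finite union of cubes. Lemmas A.7 and C.1 give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\bar\Delta_{n,K}=0. \tag{C.4}$$

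The degrees are handled in the same way. Lemma A.7 and the ergodic theorem control the edges inside tiles. Lemma A.4 with $\gamma>q$ shows that the other edges are negligible. Hence, for each cube $U$ that is pure of exponent $H$,
$$\text{the mean of }\deg/\nu\text{ over }U\text{ tends to }m_H\text{ in probability.} \tag{C.5}$$

### C.2. Upper bound on the energy

Continuous piecewise affine functions that are constant near $F$ are dense in $\mathcal H$. Let $u$ be one of them. On each tile contained in a piece with gradient $\xi\ne0$, add to $u^\sharp$ a near-minimizer for $\Sigma_K(\xi,J^n)$. The resulting function $f$ satisfies $|f-u|\le K\ell/n$.

By (C.4), the edges inside these tiles contribute $\sigma^2\int\|\nabla u\|^2$, up to an error that vanishes in mean as $n\to\infty$ and then $K\to\infty$. By (C.3), any other edge contributes at most $C|z-z'|^2$. It contributes nothing unless it has an end in a fixed compact subset of $S$. Such an edge either leaves its tile or lies in one of a vanishing fraction of the tiles, so (C.1) makes the total negligible.

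Letting $K\to\infty$ slowly, we obtain pixel functions $f_n$ with
$$f_n\to u\ \text{ uniformly},\qquad\Big(\mathcal E(f_n)-\sigma^2\int\|\nabla u\|^2\Big)_+\to0\ \text{ in probability}. \tag{C.6}$$

### C.3. Lower bound on the energy

Suppose that a convergence claimed in Theorem 5.3 fails, by a fixed amount and with probability at least $\varepsilon_0$, along a subsequence. We use only countably many estimates, and we can give them exceptional probabilities whose sum is less than $\varepsilon_0$. So there is a sequence of failing realizations along which the following hold.

- The event $\mathcal G$ occurs, and $C_n$ is bounded.
- Inequality (5.1) holds eventually on each dyadic cube in the interior of $F$.
- The limit (C.5) holds for all pure dyadic cubes, and (C.6) holds for a countable dense family of functions $u$.
- There are $K_j$, with $K_j/K_{j-1}\to\infty$, such that $\lim_j\limsup_n\bar\Delta_{n,K_j}=0$ for every integer $A$ and every $S'$ in an exhaustion of $S$.
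- The functions $h$ associated with $J^n$, viewed on $\Omega$, are uniformly integrable on each $S'$. This uses (C.1).

The rest of the argument is deterministic, and applies to any sequence of realizations with these five properties. First, $\sigma>0$. Otherwise (C.6) and Lemma A.6 would force every $u$ in the dense family to be constant.

**Lemma C.2.** If $f_n\to u$ in $L^2$ and $\mathcal E(f_n)$ is bounded, then $u\in\mathcal H$ and $\liminf\mathcal E(f_n)\ge\sigma^2\int\|\nabla u\|^2$.

*Proof.* Pass to a subsequence that realizes the lower limit. By Lemma A.6, $\nabla\hat f_n\to\nabla u$ weakly in $L^p$. By (5.1), $\nabla u=0$ almost everywhere on $F$, so $u$ is constant there.

Let $\xi_{n,j}$ be the average of $\nabla\hat f_n$ over tiles of side $K_j$. These averages form a reversed martingale in $j$. Since $1<p<2$, the inequalities of Burkholder and Minkowski give
$$\sum_j\|\xi_{n,j-1}-\xi_{n,j}\|_p^2\le C.$$
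Along a further subsequence, each term converges as $n\to\infty$, and the limits tend to zero as $j\to\infty$.

On each tile of side $K_j$, let $\alpha$ be the affine function with the same mean and mean gradient as $\hat f_n^\sharp$. Lemmas B.1 and A.6 give, for the normalized norm,
$$K_j^{-1}\|f_n^\sharp-\alpha\|_p\le C\|\xi_{n,j-1}-\xi_{n,j}\|_p+CK_{j-1}/K_j .$$
So the relative measure of $\{|f_n^\sharp-\alpha|>b\}$ vanishes as $n\to\infty$ and then $j\to\infty$. By uniform integrability, so does the normalized integral of $h$ over its intersection with $S'$. Summing (C.2) over the tiles with $\|\xi_{n,j}\|\le A$ gives
$$\mathcal E(f_n)\ge\sigma^2\int_{S'}\|\xi_{n,j}\|^2\,\mathbf 1\{\|\xi_{n,j}\|\le A\}-o(1)$$
in the same iterated limit.

Let $\Psi$ be a bounded vector field supported in $S'$. We use $\|\xi\|^2\ge2\xi\cdot\Psi-\|\Psi\|^2$ and the $L^p$ bound on $\xi_{n,j}$. Since $\xi_{n,j}\to\nabla u$ weakly for each $j$,
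$$\liminf\mathcal E(f_n)\ge\sigma^2\int\big(2\nabla u\cdot\Psi-\|\Psi\|^2\big)-C_\Psi A^{1-p}.$$
Let $A\to\infty$, and take the supremum over $\Psi$ and $S'$. ∎

### C.4. Proof of Theorem 5.3

By Lemma A.6, sequences of bounded norm and bounded energy are precompact in $L^2(\Omega)$. The weights $\deg/\nu$ lie in $[1,C]$ and converge weakly to $m$, by (C.5). Weighted inner products therefore pass to the limit along sequences that converge in $L^2$.

By Lemma C.2 and the parallelogram law, linear combinations of the sequences in (C.6) also have the correct limiting energy. The min–max principle gives $\limsup\Lambda_k^{(n)}\le\Lambda_k$.

The eigenvectors $\psi_k$ thus have bounded energy. Along a subsequence, they converge to functions in $\mathcal H$ that are orthonormal for the weight $m/\int m$. Lemma C.2, applied to their linear combinations, gives $\liminf\Lambda_k^{(n)}\ge\Lambda_k$. By induction on $k$, the limit of $\psi_k$ is an eigenfunction with eigenvalue $\Lambda_k$.

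If $\Lambda_{d'+1}<\Lambda_{d'+2}$, these limits differ from $u_2,\dots,u_{d'+1}$ only by orthogonal changes of basis within eigenspaces. This contradicts the choice of failing realizations. ∎
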